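# Inertial Offsets and Nearly Optimal Rates for Farthest-Point Parallel Extragradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projective inertial parallel algorithm of Suantai, Peeyada, Cholamjiak and Dutta takes $N$ extragradient steps from an inertial point $w_k$ and keeps the one that lands farthest from $x_k$. We ask how fast any method can be if it receives only this selected step. We consider unconstrained problems whose operators are $L$-Lipschitz gradients of convex functions with a common minimizer within distance $D$ of the starting point. Each selection uses a step size $\tau_k\le 1/L$ shared by all operators. Suppose that $\|w_k-x_k\|\le\tau_kL\beta_k$ for a prescribed nonincreasing sequence $\{\beta_k\}$, and put $S_T=\sum_{k\le T}\min\{\beta_k,D\}$. For $N\ge 2\log_2T+11$ and large dimension, we prove that after $T$ selections every method, randomized or not, has worst-case residual at least a constant times
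$$\min\{LD/\sqrt T,\ LD^2/S_T\}.$$
A deterministic method attains this bound up to a factor $O(N^2\log^2T)$ in every Hilbert space. In this setting, the rate $T^{-1/2}$ of the original algorithm is therefore optimal when $\{\beta_k\}$ is summable, while offsets of order $D$ permit the rate $T^{-1}$ up to the same factor.

2020 *Mathematics Subject Classification*. 47J25; 65K15; 90C25; 90C60

*Keywords*. Variational inequality, Inertial term, Farthest-point rule, Lower complexity bound, Acceleration

## 1. Introduction and Definitions

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $B_1,\dots,B_N:H\to H$ be monotone and Lipschitz continuous. The problem of common solutions to variational inequalities [12] asks for $x^*\in C$ with
$$\langle B_ix^*,x-x^*\rangle\ge0,\qquad \forall x\in C,\ i=1,\dots,N. \tag{1}$$

For $N=1$, the classical tool is the extragradient method of Korpelevich [6]. Censor, Gibali and Reich [13] showed that its second projection may be taken onto a half-space. In 2022, Suantai et al. [10] combined this step with inertia [5], shrinking projections [11], and a farthest-point rule of the kind used in parallel hybrid methods [9]. Their algorithm is
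$$\begin{cases}
w_k=x_k+\alpha_k(x_k-x_{k-1}),\\
y_k^i=P_C(w_k-\tau_k^iB_iw_k),\qquad z_k^i=P_{T_k^i}(w_k-\tau_k^iB_iy_k^i),\\
\bar z_k=\operatorname{argmax}\{\|z_k^i-x_k\|:i=1,\dots,N\},\\
C_{k+1}=\{z\in C_k:\|\bar z_k-z\|\le\|w_k-z\|\},\qquad x_{k+1}=P_{C_{k+1}}x_1.
\end{cases} \tag{2}$$
Here $C_1=C$, the set $T_k^i\supseteq C$ is a half-space or $H$, and $\tau_k^i$ comes from a line search with parameter $\mu\in(0,1)$. They proved strong convergence under the condition
$$\sum_{k=1}^\infty\|w_k-x_k\|<\infty. \tag{3}$$

In (2), the candidates are computed at $w_k$, but their distances are measured from $x_k$. The inertial term thus influences which operator the algorithm gets to see. We show that, because of this effect, bounds on the partial sums of (3) govern the best attainable rate.

**Definition 1.1.** The class $\mathcal P(N,L,D)$ consists of the problems (1) with $C=H$ and $B_i=\nabla f_i$, where each $f_i$ is convex with $L$-Lipschitz gradient and the $f_i$ have a common minimizer $x^*$ with $\|x^*-x_1\|\le D$. The residual is $\operatorname{res}(x)=\max_i\|B_ix\|$.

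**Definition 1.2.** A *call* is a triple $(w,x,\tau)\in H\times H\times(0,1/L]$. Put
$$y^i=w-\tau B_iw,\qquad z^i=w-\tau B_iy^i.$$
The reply is $(i,y^i,z^i)$ for one index $i$ that maximizes $\|z^i-x\|$, with ties broken by any rule. The *offset* of the call is $\|w-x\|/(\tau L)$.

A *schedule* is a nonincreasing sequence $\beta_1\ge\beta_2\ge\cdots\ge0$. A method *obeys* it if its $k$-th call always has offset at most $\beta_k$. Otherwise, its calls and its output are arbitrary measurable functions of the earlier replies, of $N,L,D,T,x_1$, and of a random seed.

The offset is divided by $\tau$ because $x$ enters the selection only through $(w-x)/\tau$. If $C=H$ and $L\le\mu$, the line search of [10] always accepts $\tau_k^i=1$. One iteration of (2) is then exactly one call, with offset $\|w_k-x_k\|/L$.

For a schedule and a number $T\ge1$ of calls, define
$$S_T=\sum_{k=1}^T\min\{\beta_k,D\},\qquad \mathcal R_T=\min\Big\{\frac{LD}{\sqrt T},\frac{LD^2}{S_T}\Big\}, \tag{4}$$
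with $1/0=\infty$. When $N\ge2\log_2T+11$, we prove that $\mathcal R_T$ is the optimal dimension-free residual up to a factor $O(N^2\log^2T)$.

If all $N$ gradients are available at every call, Nesterov's method [14] applied to $\sum_if_i$ gives the residual $O(\sqrt N\,LD/T)$. Acceleration is also possible if the method chooses which function to evaluate, and tight bounds for finite sums in that model are due to Woodworth and Srebro [3]. The closest result for a choice made by the oracle is that of Lin and Zhang [15]. They accelerate piecewise smooth convex minimization, which includes the case where the function of largest *value* is reported. The rule in (2) does not look at values. In the other direction, the classical lower bound of order $T^{-1/2}$ [2] uses about $T$ affine pieces, whereas we use $O(\log T)$ smooth operators. We know of no published complexity bound that depends on the position of the reference point $x$.

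Several of our tools are borrowed. Chain functions come from [2, 14], random rotations with flat regions from [3], and the local smoothing of maxima from [4]. Our algorithm uses the averaging scheme of [1, 14]. Keeping several objectives from increasing simultaneously is familiar from multiobjective optimization [7].

We need two standard facts [8, 14]. First, a convex function $f$ with $L$-Lipschitz gradient satisfies
$$\tfrac1{2L}\|\nabla f(z)-\nabla f(y)\|^2\le f(z)-f(y)-\langle\nabla f(y),z-y\rangle\le\tfrac L2\|z-y\|^2. \tag{5}$$
Second, if $\phi$ is convex and $G$-Lipschitz, its Moreau envelope $\min_z\{\phi(z)+\frac12\|z-x\|^2\}$ is convex and has a $1$-Lipschitz gradient. The minimum is attained at a point $\hat x$ with $\|\hat x-x\|\le G$, and the gradient at $x$ belongs to $\partial\phi(\hat x)$.

In any call we have $\|B_iy^i-B_iw\|\le\tau L\|B_iw\|$, and hence $\langle B_iy^i,B_iw\rangle\ge0$. Together with (5), this gives
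$$\|B_iy^i\|\ge(1-\tau L)\|B_iw\|,\qquad \langle B_iy^i,x^*-w\rangle\le-\tfrac1{2L}\|B_iy^i\|^2. \tag{6}$$

## 2. Main result

We begin with the hard problems. They contain a chain, of which each call uncovers at most two coordinates. The chain detects points whose normalized coordinates fall abruptly from $1$ to $0$. Gradual descents are detected by further functions, two for each dyadic scale, which compare distant coordinates. Their gradients could disclose coordinates far ahead. Whenever this would happen, the corresponding candidate lies almost between two other candidates, so only a distant reference point can select it.

**Example 2.1.** Let $M=2^m$ with $m\ge1$, and let $\ell_1\ge\dots\ge\ell_M\ge1$ be integers. Put $k_0=0$, $k_n=\ell_1+\dots+\ell_n$ and $K=k_M$. Write $\ell(k)=\ell_n$ for $k_{n-1}<k\le k_n$. Let $e_0,\dots,e_K$ be orthonormal in $\mathbb R^d$, and let $2^{\nu(n)}$ be the largest power of $2$ dividing $n$. Set
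$$\delta_h=\frac1{2400}\Big(\frac78\Big)^h,\qquad \Lambda_h=\frac{24}{\delta_h^2},\qquad 
a_k=\begin{cases}100\Lambda_{\nu(n)}\ell_n&\text{if }k=k_n,\ n\ge1,\\ 24\sqrt{\ell(k)}&\text{otherwise.}\end{cases}$$
Define $x^*=\sum_{k=1}^Ka_ke_k$ and $R=\|x^*\|$. We use the following functions of $x$:
$$t=\langle x,e_0\rangle,\qquad \eta_0=1,\qquad \eta_k=\langle x,e_k\rangle/a_k,\qquad \xi_n=\eta_{k_n}.$$
Let $\psi(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-\frac12$ for $s\ge1$.

*The chain.* Put
$$u_k=24\sqrt{\ell(k)}\Big(\eta_{k-1}-\eta_k-\frac1{4\ell(k)}\Big),\qquad 
\chi=\psi\Big(\Big(\sum_{k=1}^K\max\{u_k,0\}^2\Big)^{1/2}\Big).$$
As a function of $(u_k)$, $\chi$ is the Moreau envelope of the distance to the nonpositive orthant. The linear part of $x\mapsto(u_k)$ is bidiagonal with entries in $[-1,1]$. Hence $\chi$ is convex and $2$-Lipschitz, and $\nabla\chi$ is $4$-Lipschitz.

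*The comparisons.* Let $\mathcal G_h$ be the set of multiples of $2^h$ in $\{0,\dots,M\}$. For $0\le h<m$, a *cell of height $h$* is a triple $(p,q,r)=(p,p+2^h,p+2^{h+1})$ with $p\in\mathcal G_{h+1}$ and $p<M$. For such a cell put
$$P=\Lambda_h(\xi_p-\xi_q-10\delta_h),\qquad P'=P+\Lambda_h\delta_h(\xi_q-\delta_h).$$
For $\sigma=\pm1$, let $\mathcal A_h^\sigma$ consist of the zero function and, for every cell of height $h$, the affine *pieces*
$$\text{(I)}\ P,\qquad \text{(II)}\ P'+\sigma t,\qquad \text{(III)}\ P'+\Lambda_h\delta_h(\xi_n-5\delta_h)\quad(n\in\mathcal G_h,\ n\ge r).$$
Let $\mathcal A_m^\sigma$ consist of the zero function and, for all $0\le h<m$, the pieces
$$\text{(IV)}\ \Lambda_h(-\xi_n-\delta_h)+\sigma t\quad(n\in\mathcal G_h),$$
$$\text{(V)}\ \Lambda_h(\xi_{n'}-\xi_n-\tfrac32\delta_h)+\sigma t\quad(n,n'\in\mathcal G_h,\ n<n').$$
For $0\le h\le m$, let $F_h^\sigma$ be the Moreau envelope of the maximum of $\mathcal A_h^\sigma$.

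In each piece, the absolute values of the coefficients of the $\xi_n$ add up to at most $2\Lambda_h$. Thus, apart from their $e_0$-components, the gradients of all pieces and of all $F_h^\sigma$ lie in
$$Z=\Big\{\sum_{n=1}^M\zeta_ne_{k_n}:\ \sum_{n=1}^M\ell_n|\zeta_n|\le\frac1{50}\Big\}.$$

*The problem.* It consists of the $2m+7$ functions
$$f_h^\sigma=\chi+2\psi(|t|)+F_h^\sigma\quad(0\le h\le m),\qquad f_{m+1}^\sigma=\psi(\chi+\sigma t)+2\psi(|t|),$$
$$f_{\rm lo}=\chi,\qquad f_{\rm hi}=\chi+4\psi(|t|),\qquad f_{\rm far}=\tfrac12\max\{\|x\|-R,0\}^2.$$
They are convex and nonnegative, they vanish at $x^*$, and their gradients are $11$-Lipschitz. Except for $f_{\rm far}$, their gradients have norm at most $6$. More operators can be added by repeating $f_{\rm lo}$.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $L,D>0$, $T\ge1$ and $N\ge2\log_2T+11$, and fix a schedule. If $d$ is sufficiently large, then for every randomized method on $\mathbb R^d$ that obeys the schedule and makes at most $T$ calls, there is a problem in $\mathcal P(N,L,D)$ on which its output $\hat w$ satisfies*
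$$\operatorname{res}(\hat w)\ge c\,\mathcal R_T$$
*with probability at least $9/10$. This remains true if each reply also contains $f_i(w)-\min f_i$ and $f_i(y^i)-\min f_i$.*

**Proof.** By translating, and by rescaling the variable and the functions, we may assume that $x_1=0$, $L=11$ and $c\mathcal R_T=1$. Put $\rho=11D$. Let $\omega_j=11\beta_j$ for $j\le T$ and $\omega_j=0$ for $j>T$. The $j$-th call then satisfies $\|w-x\|/\tau\le\omega_j$, and (4) gives
$$T\le c^2\rho^2,\qquad \Omega:=\sum_j\min\{\omega_j,\rho\}\le c\rho^2. \tag{7}$$
Choose $M=2^m$ with $2T<M\le4T$, so that $2m+7\le N$. Starting from $k_0=0$, let $k_n$ be the least integer $k>k_{n-1}$ with $k-k_{n-1}\ge\omega_{\lceil k/2\rceil}$. Since $\{\omega_j\}$ is nonincreasing, so are the lengths $\ell_n=k_n-k_{n-1}$, and
$$\ell_n\ge\omega_j\quad\text{whenever }n\ge1\text{ and }k_n\le2j. \tag{8}$$
We use Example 2.1 with these lengths. Note that $K>2T$.

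**Claim 1.** *If $c$ is small enough, then $R\le D$.*

By the minimality of $k_n$, each of the $\ell_n-1$ integers $k$ strictly between $k_{n-1}$ and $k_n$ has $\omega_{\lceil k/2\rceil}>\ell_n-1$. If $\ell_n-1>\rho$, this gives $2\Omega\ge\rho^2$, which contradicts (7) for $c<1/2$. Thus $\ell_n-1\le\rho$, and $\sum_n(\ell_n-1)^2\le2\Omega$. Consequently,
$$\sum_n\ell_n^2\le2M+4\Omega\le12c\rho^2.$$
Since the lengths are nonincreasing, $\sum_{2^h\mid n}\ell_n^2\le2^{-h}\sum_n\ell_n^2$. Therefore
$$R^2\le\Big(24^2+10^4\sum_{h\ge0}2^{-h}\Lambda_h^2\Big)\sum_n\ell_n^2.$$
The series converges because $(8/7)^4<2$. This proves the claim.

We now fix some terminology. For $0\le s<K$, a vector is *$s$-blind* if its inner products with $e_{s+1},\dots,e_K$ have absolute value at most $1/K$. An index $n$ is *hidden* if $k_n>s$. In particular, $M$ is hidden. At an $s$-blind point,
$$|\xi_n|\le\delta_h/4\quad\text{for every hidden }n\in\mathcal G_h. \tag{9}$$

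Let $U$ be the unit ball around a given point $w$. A piece is *close* if its value at $w$ is within $7$ of the maximum of its family. All pieces are $\sqrt2$-Lipschitz and $2\sqrt2(1+\sqrt2)<7$, so only close pieces attain the maximum within distance $1+\sqrt2$ of $w$. Hence deleting pieces that are not close does not change $F_h^\sigma$ on $U$. Moreover, on $U$ its gradient is a convex combination of gradients of close pieces.

Let $\varphi(t)=\max\{-1,\min\{t,1\}\}$. We say that a function has *slope* $\varsigma\in\{-1,0,1\}$ if, at every point of $U$, its gradient lies in $\nabla\chi+(2\varphi(t)+\varsigma)e_0+Z$.

**Claim 2.** *If $w$ is $s$-blind and $|t(w)|\le2$, then for some $h\le m+1$ the functions $f_h^{+1}$ and $f_h^{-1}$ have slopes $1$ and $-1$. Moreover, $\operatorname{res}(w)\ge1$ at every $s$-blind point.*

All coordinates below are evaluated at $w$. Consider the conditions
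$$\xi_n\ge-2\delta_h\quad(n\in\mathcal G_h),\qquad \xi_{n'}\le\xi_n+2\delta_h\quad(n<n'\text{ in }\mathcal G_h), \tag{10}$$
for $0\le h<m$. If one of them fails, a piece of type (IV) or (V) exceeds $\Lambda_h\delta_h/2-2>7$. The zero piece of $\mathcal A_m^\sigma$ is then not close, so $f_m^\sigma$ has slope $\sigma$ for both signs.

Assume now that (10) holds. We bisect $[0,M]$, starting at height $m-1$. At a cell $(p,q,r)$ of height $h$:

- if $\xi_q\le2\delta_h$, pass to $[p,q]$;
- otherwise, if $\xi_p-\xi_q\le72\delta_h$, pass to $[q,r]$;
- otherwise, stop.

By (9), and because $\delta_h$ grows as $h$ decreases, we always have $\xi_r\le2\delta_h$. The interval $[0,p]$ is tiled by the discarded left halves. These come from distinct heights $h'>h$, and $\xi$ drops by at most $72\delta_{h'}\le63\delta_h$ between the ends of each.

Suppose that the process stops at height $h$, and write $\delta=\delta_h$ and $\Lambda=\Lambda_h$. An earlier cell $(\tilde p,\tilde q,\tilde r)$ of height $h$ lies in one discarded half, so (10) gives $\xi_{\tilde p}-\xi_{\tilde q}\le67\delta$. For $n\in\mathcal G_h$ with $n\ge r$, (10) gives $-2\delta\le\xi_n\le4\delta$. Thus a later cell has $\xi_{\tilde p}-\xi_{\tilde q}\le6\delta$. Also $\xi_n\le2$ for all $n$.

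Ignore the terms $\sigma t$ for a moment. The zero piece and all pieces of other cells are then at most $61\Lambda\delta$. The current cell has $P'>62\Lambda\delta$. Its value $P'$ also exceeds its own pieces (I) and (III) by at least $\Lambda\delta^2=24$, since $\xi_q>2\delta$ and $\xi_n\le4\delta$ for $n\ge r$. As $|t|\le2$, the piece (II) of the current cell is the only close piece. So $f_h^\sigma$ has slope $\sigma$.

If the process never stops, it reaches an interval $[n-1,n]$ with $\xi_{n-1}\ge1-576\delta_0$ and $\xi_n\le2\delta_0$. Then $\xi_{n-1}-\xi_n\ge\frac12$, so
$$\sum_{k_{n-1}<k\le k_n}u_k\ge6\sqrt{\ell_n}.$$
The Cauchy–Schwarz inequality gives $\chi(w)\ge5.5$. On $U$ we obtain $\chi+\sigma t\ge3.5-\sqrt5>1$, so $f_{m+1}^\sigma$ has slope $\sigma$.

In every case, two gradients at $w$ have $e_0$-components that differ by $2$, and so $\operatorname{res}(w)\ge1$. If $|t(w)|>2$, then $\|\nabla f_{\rm hi}(w)\|\ge4$.

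**Claim 3.** *Let $w$ be $s$-blind, $|t(w)|\le2$ and $h\le m$. Then $f_h^\sigma$ has slope $0$, or no close piece of $\mathcal A_h^\sigma$ involves a hidden index.*

First consider $\mathcal A_m^\sigma$. By (9), a piece (IV) with $n$ hidden is below $-7$. A piece (V) with $n'$ hidden is more than $7$ below the piece (IV) with the same height and the same $n$. Neither is close.

Now let $h<m$, $\delta=\delta_h$ and $\Lambda=\Lambda_h$. If no piece (II) is close, the slope is $0$. Suppose that the piece (II) of $(p,q,r)$ is close. Comparison with the other pieces of this cell gives
$$\Lambda\delta(\xi_q-\delta)\ge-9,\qquad \Lambda\delta(\xi_n-5\delta)\le9\quad(n\in\mathcal G_h,\ n\ge r).$$
Hence $\xi_q>\delta/2$, so $q$ is not hidden, and $\xi_n<5.5\delta$ for these $n$.

Any piece (III) with $n$ hidden is at least $4\Lambda\delta^2-2>7$ below the piece (II) of its own cell. It remains to consider the pieces (I) and (II) of a cell $(\tilde p,\tilde q,\tilde r)$ with $\tilde q$ hidden. Here $\tilde q>q$, so $\tilde p\ge r$ and $\xi_{\tilde p}<5.5\delta$. By (9), both pieces are at most $-4\Lambda\delta+2<-7$. This proves the claim.

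Define the truncation $f_i^{[j]}$ by deleting from the definition of $f_i$ all $u_k$ with $k>2j$ and all pieces that involve an index $n$ with $k_n>2j$. Define $\chi^{[j]}$ in the same way. These functions depend on the orthonormal system only through $e_0,\dots,e_{2j}$. Put $R_1=R+3\omega_1+7$.

**Claim 4.** *Let $j\le T$, $s=2j-2$, and let $(w,x,\tau)$ be a call for which $v=(w-x)/\tau$ has norm at most $\omega_j$. Suppose that $\|w\|>R_1$, or that $w$ and $v$ are both $s$-blind. Then every maximizing index $i$ satisfies $f_i=f_i^{[j]}$ near $w$ and near $y^i$.*

The reply maximizes $\|B_iy^i-v\|$. If $\|w\|>R_1$, this norm exceeds $6+\omega_1$ for $f_{\rm far}$ and is at most $6+\omega_1$ for the other functions. The claim follows, since $f_{\rm far}$ equals its truncation.

Assume that $w$ and $v$ are $s$-blind. It suffices to consider functions other than $f_{\rm far}$. For them, $y^i$ lies in the interior of $U$.

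If the coordinates $k-1$ and $k$ of a point are at most $2/\ell(k)$ in absolute value, then
$$u_k\le4/\ell(k)-6/\sqrt{\ell(k)}<0.$$
So $u_k(w)<0$ for $k\ge s+2$, and $\nabla\chi(w)\in\operatorname{span}\{e_1,\dots,e_{s+1}\}$. By the definition of $Z$, it follows that $|\langle y^i,e_k\rangle|\le2/\ell(k)$ for $k\ge s+2$. Since $\ell(k)$ is nonincreasing, $u_k(y^i)<0$ for $k\ge s+3$. Thus $\chi=\chi^{[j]}$ near $w$ and near each $y^i$. This settles the claim for $f_{\rm lo}$, $f_{\rm hi}$ and $f_{m+1}^{\pm1}$.

Next let $f_i$ be any function whose gradient lies in $\nabla\chi+\mathbb Re_0+Z$ throughout $U$. Let $\zeta,\zeta'\in Z$ be the corresponding terms at $w$ and $y^i$. Put $\bar g=\nabla\chi(w-\tau\nabla\chi(w))$. The component of $B_iy^i$ orthogonal to $e_0$ is $\bar g+b_i$, where
$$b_i=\nabla\chi(y^i)-\bar g+\zeta'.$$
The function $\chi^{[j]}$ depends only on the coordinates $1,\dots,2j$. Therefore (8) gives
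$$\|\nabla\chi(y^i)-\bar g\|\le4\tau\sum_{k_n\le2j}|\zeta_n|\le\frac1{50\max\{1,\|v\|\}}.$$
By (8) and the blindness of $v$, we also have $|\langle v,e_{k_n}\rangle|\le\ell_n$ for every $n\ge1$. Hence $\|b_i\|\le\frac1{25}$ and $|\langle b_i,v\rangle|\le\frac1{25}$. Since $\|\bar g\|\le2$, expanding the square yields
$$\Big|\,\|B_iy^i-v\|^2-\Gamma-\langle B_iy^i-v,e_0\rangle^2\Big|<\frac14, \tag{11}$$
where $\Gamma=\|\bar g-v+\langle v,e_0\rangle e_0\|^2$ does not depend on $i$.

Suppose that $\langle B_iy^i,e_0\rangle$ lies between the corresponding numbers of two other such functions, at distance at least $\frac45$ from both. For one of those two, the last square in (11) is larger by at least $\frac{16}{25}>\frac12$. So $i$ is not a maximizing index.

If $t(w)>2$, these numbers are $0$ for $f_{\rm lo}$ and $4$ for $f_{\rm hi}$, while they lie in $[1,3]$ for every $f_h^\sigma$ with $h\le m$. None of the latter is selected. The case $t(w)<-2$ is symmetric.

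If $|t(w)|\le2$, a function of slope $\varsigma$ has
$$\langle B_iy^i,e_0\rangle=2\varphi\big(t-\tau(2\varphi(t)+\varsigma)\big)+\varsigma,\qquad t=t(w).$$
This number increases by at least $1-2\tau>\frac45$ when $\varsigma$ increases by $1$. By Claim 2, no function of slope $0$ is selected. By Claim 3, a selected $f_h^\sigma$ with $h\le m$ loses no close piece under truncation. This proves the claim.

**Claim 5.** *For a random orthonormal system and large $d$, we have $\operatorname{res}(\hat w)\ge1$ with probability at least $9/10$.*

Fix $e_0$, and choose $(e_1,\dots,e_K)$ uniformly among the orthonormal systems in $e_0^\perp$. Fix the seed of the method. We may assume that it makes exactly $T$ calls, and we write $w_{T+1}=\hat w$ and $v_{T+1}=0$.

For each sequence $(i_1,\dots,i_T)\in\{1,\dots,N\}^T$, simulate the method by answering its $j$-th call with the index $i_j$ and the data of $f_{i_j}^{[j]}$. On histories that no problem produces, let the method query and output $0$.

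In each simulation, $w_j$ and $v_j$ depend only on $e_1,\dots,e_{2j-2}$. Given these vectors, every later $e_k$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. For a vector $u$ determined by the earlier ones, Chebyshev's inequality gives
$$\mathbb P\big(|\langle u,e_k\rangle|>1/K\big)\le\frac{K^2\|u\|^2}{d-K}.$$
Apply this to every $v_j$, and to every $w_j$ of norm at most $R_1$, in all $N^T$ simulations. If $d$ is large enough, independently of the method, then with probability at least $9/10$ all these vectors are $(2j-2)$-blind.

On this event, Claim 4 and induction show that the true run coincides with one of the simulations. Its output is either $2T$-blind or has norm greater than $R_1$. In the first case Claim 2 applies, and in the second $\|\nabla f_{\rm far}(\hat w)\|>1$. This proves Claim 5.

Averaging over the seed and the orthonormal system gives one system with the required property. $\square$

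We next show that the dependence on the offsets can be attained. The algorithm below takes a weighted step for the selected operator. It then moves the reference point to certify that the functions it has not seen increase very little.

Let $\varepsilon>0$ and $16\varepsilon/L\le\beta\le D$. We state the algorithm in units where $L=\varepsilon=1$, so that $16\le\beta\le D$. The vector $g_i=B_iy^i$ is available whenever the index $i$ is reported.

**Algorithm 2.3. Initialization:** Put $\theta=2/\beta$, $\bar\lambda=1/(4N\theta^2)$ and $p=x_1$.

**Iterative Steps:**

**Step 1.** Begin a round: set $u=v=p$ and $\lambda_i=\bar\lambda/D^2$ for all $i$.

**Step 2.** Set $w=(1-\theta)v+\theta u$ and call $(w,w,\theta)$. Let $j$ be the reported index. If $\|g_j\|\le\frac12$, output $w$. Otherwise replace $\lambda_j$ by $\min\{\lambda_j/(1-\theta),\bar\lambda\}$ and set $Q=H$.

**Step 3.** Compute $u^+=P_Q(u-\theta\lambda_jg_j)$. If $\|u^+-p\|>\beta/2$, replace $p$ by $(p+u^+)/2$ and go to **Step 1**.

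**Step 4.** Call $(w,w+\theta(u^+-w),\theta)$, and let $i$ be the reported index. Put
$$Q_i=\{z\in H:\langle g_i,z-w\rangle+\tfrac12\|g_i\|^2\le0\}.$$
If $u^+\notin Q_i$, replace $Q$ by $Q\cap Q_i$ and go to **Step 3**.

**Step 5.** Replace $v$ by $(1-\theta)v+\theta u^+$ and $u$ by $u^+$, and go to **Step 2**.

**Theorem 2.4.** *Let $16\varepsilon/L\le\beta\le D$. On every problem in $\mathcal P(N,L,D)$, in any real Hilbert space, Algorithm 2.3 outputs a point with residual at most $\varepsilon$. All its calls have offset at most $\beta$, and their number is at most*
$$250N^2\,\frac{LD^2}{\beta\varepsilon}\,\ln\frac{LD}{\varepsilon}.$$

**Proof.** We work with $L=\varepsilon=1$ and subtract constants so that $f_i(x^*)=0$. Note that $\theta\le\frac18$. An *iteration* begins at each execution of Step 2 that does not produce the output.

**Claim 1.** *Each iteration makes at most $N+2$ calls, all with offset at most $\beta$. In Step 5, $u^+\in Q_i$ for every $i$.*

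By (6), $x^*\in Q_i$ for all $i$, so the projections exist. In Step 4, both $w$ and $u^+$ lie within $\beta/2$ of $p$. The offset is therefore $\|u^+-w\|\le\beta$. For that call,
$$\|z^i-x\|^2=\theta^2\|u^+-w\|^2+2\theta^2\big(\langle g_i,u^+-w\rangle+\tfrac12\|g_i\|^2\big).$$
Thus, if the reported inequality holds at $u^+$, all $N$ inequalities hold. Each $Q_i$ is added to $Q$ at most once per iteration. This proves the claim.

At the output we have $\|g_i\|\le\frac12$ for all $i$, so (6) gives $\operatorname{res}(w)\le1$.

**Claim 2.** *Put $\Delta=u^+-u$ and $v^+=(1-\theta)v+\theta u^+$. For every $i$,*
$$f_i(v^+)\le(1-\theta)f_i(v)+\theta\langle g_i,u^+-x^*\rangle-\tfrac\theta4\|g_i\|^2+\theta^2\|\Delta\|^2. \tag{12}$$
*If $u^+\in Q_i$, then also*
$$f_i(v^+)\le f_i(v)+2\theta^2\|\Delta\|^2. \tag{13}$$

Let $\phi(z)=f_i(y^i)+\langle g_i,z-y^i\rangle$. By (5), we have $\phi\le f_i$ and $\phi(x^*)\le-\frac12\|g_i\|^2$. Moreover, $v^+-y^i=\theta(\Delta+B_iw)$ and $\|B_iw\|\le\frac87\|g_i\|$. The upper bound in (5) gives
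$$f_i(v^+)\le\phi(v^+)+\theta^2\|\Delta\|^2+\tfrac\theta4\|g_i\|^2. \tag{14}$$
Now (12) follows from
$$\phi(v^+)=(1-\theta)\phi(v)+\theta\phi(x^*)+\theta\langle g_i,u^+-x^*\rangle.$$
If $u^+\in Q_i$, then
$$\phi(v^+)-\phi(v)=\frac\theta{1-\theta}\langle g_i,u^+-w-\theta\Delta\rangle
\le\frac\theta{1-\theta}\Big(-\tfrac14\|g_i\|^2+\theta^2\|\Delta\|^2\Big).$$
The right side is at most $-\frac\theta4\|g_i\|^2+\theta^2\|\Delta\|^2$. With (14), this proves (13).

Define the *gain* of an iteration as $\theta\lambda_j/16$, using the updated weight, and put
$$E=\tfrac12\|u-x^*\|^2+\sum_i\lambda_if_i(v).$$

**Claim 3.** *An iteration that reaches Step 5 decreases $E$ by at least its gain. If an iteration ends the round, then $\frac12\|u^+-x^*\|^2$ is at most the value of $E$ before that iteration minus its gain.*

The projection inequality yields
$$\theta\lambda_j\langle g_j,u^+-x^*\rangle\le\tfrac12\|u-x^*\|^2-\tfrac12\|u^+-x^*\|^2-\tfrac12\|\Delta\|^2.$$
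Multiply (12), for $i=j$, by the updated $\lambda_j$. Note that $(1-\theta)\lambda_j$ is at most the old weight and that $\|g_j\|>\frac12$. If Step 5 is reached, add $\lambda_i$ times (13) for each $i\ne j$. The error terms total at most $2N\bar\lambda\theta^2\|\Delta\|^2=\frac12\|\Delta\|^2$, so the projection inequality absorbs them. If the round ends, use only (12) and the nonnegativity of all $f_i$. This proves the claim.

**Claim 4.** *There are at most $80N(D^2/\beta)\ln D$ iterations.*

Suppose that a round starts with $\|p-x^*\|\le D$. Since $N\bar\lambda=\beta^2/16$, (5) shows that its initial energy satisfies
$$E\le\tfrac12\|p-x^*\|^2\Big(1+\frac{\beta^2}{16D^2}\Big)\le\tfrac12\|p-x^*\|^2+\frac{\beta^2}{32}. \tag{15}$$
If the round ends with total gain $G$, the next center $p^+$ satisfies
$$\|p^+-x^*\|^2=\tfrac12\|p-x^*\|^2+\tfrac12\|u^+-x^*\|^2-\tfrac14\|u^+-p\|^2
\le\|p-x^*\|^2-\frac{\beta^2}{32}-G.$$
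By induction, every round starts within distance $D$ of $x^*$, and there are at most $33D^2/\beta^2$ rounds. By Claim 3 and (15), an unfinished round has gain at most $\|p-x^*\|^2$. The total gain of all rounds is therefore at most $D^2$.

An iteration with updated weight $\bar\lambda$ has gain $\beta/(128N)$. There are at most $128ND^2/\beta$ such iterations. In one round, a given index can receive an updated weight below $\bar\lambda$ at most $\theta^{-1}\ln D^2=\beta\ln D$ times. This accounts for at most $33N(D^2/\beta)\ln D$ further iterations. Since $D\ge16$, the claim follows.

Claims 1 and 4, together with the final call, give the stated bound. $\square$

The other term in (4) is attained by the original algorithm. The following is a quantitative form of the usual shrinking projection argument.

**Proposition 2.5.** *Apply (2) to a problem in $\mathcal P(N,L,D)$ with $\tau_k^i=\tau<1/L$, and put $o_k=\|w_k-x_k\|$. If $k\le T$ minimizes $o_k+\|x_{k+1}-x_k\|$, then*
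$$\operatorname{res}(w_k)\le\frac{2\big(D+(\sum_{j\le T}o_j^2)^{1/2}\big)}{\tau(1-\tau L)\sqrt T}.$$
*In particular, $\alpha_k=0$ and $\tau=1/(2L)$ give residual at most $8LD/\sqrt T$.*

**Proof.** By (6), $\|z_k^i-x^*\|\le\|w_k-x^*\|$, so $x^*\in C_k$ for all $k$. Put $d_k=\|x_{k+1}-x_k\|$. The projection property gives
$$\|x_k-x_1\|^2+d_k^2\le\|x_{k+1}-x_1\|^2\le D^2,$$
and hence $\sum_kd_k^2\le D^2$. Since $x_{k+1}\in C_{k+1}$, we have
$$\|z_k^i-x_k\|\le\|\bar z_k-x_k\|\le o_k+2d_k.$$
By (6), it follows that $\tau(1-\tau L)\operatorname{res}(w_k)\le2(o_k+d_k)$. Minkowski's inequality completes the proof. $\square$

For a given schedule, let $\mathcal E_T$ be the infimum of the numbers $\varepsilon$ with the following property. In every $\mathbb R^d$, some method that obeys the schedule and makes at most $T$ calls achieves residual at most $\varepsilon$, with probability at least $1/2$, on each problem in $\mathcal P(N,L,D)$.

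**Corollary 2.6.** *For every schedule and every $N\ge2\log_2T+11$,*
$$c\,\mathcal R_T\le\mathcal E_T\le750N^2(1+\ln T)^2\,\mathcal R_T.$$
*The upper bound holds for all $N$ and is achieved deterministically.*

**Proof.** The lower bound is Theorem 2.2. Proposition 2.5 gives $\mathcal E_T\le8LD/\sqrt T$, which suffices if $S_T=0$.

Otherwise, since $\sum_{k\le T}1/k\le1+\ln T$, there is a $k\le T$ for which $\beta=\min\{\beta_k,D\}$ satisfies $k\beta\ge S_T/(1+\ln T)$. Put
$$\varepsilon=250N^2(1+\ln T)\frac{LD^2}{k\beta}\le250N^2(1+\ln T)^2\frac{LD^2}{S_T}.$$
Then $LD/\varepsilon\le T$. If $16\varepsilon\le L\beta$, Theorem 2.4 reaches residual $\varepsilon$ within $k$ calls, and these calls obey the schedule. If $16\varepsilon>L\beta$, then
$$\varepsilon^2>\frac{\varepsilon L\beta}{16}\ge\frac{250L^2D^2}{16T},$$
so $8LD/\sqrt T\le3\varepsilon$. In both cases $\mathcal E_T\le3\varepsilon$. $\square$

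**Example 2.7.** Take $N=\lceil2\log_2T\rceil+11$ and $\beta_k=Dk^{-s}$. Table 1 follows from Corollary 2.6 and Proposition 2.5.

Table 1: The optimal residual for polynomially decreasing offsets.

| Exponent | Order of $\mathcal E_T/(LD)$ | Accuracy of the estimate |
|---|---|---|
| $s=0$ | $T^{-1}$ | up to powers of $\log T$ |
| $0<s<1/2$ | $T^{-(1-s)}$ | up to powers of $\log T$ |
| $s\ge1/2$ | $T^{-1/2}$ | up to constants |

## 3. Application to image restoration problems

In [10], an image is recovered from several blurred copies by solving (1) with $B_ix=A_i^\top(A_ix-b_i)$. If the data are consistent and $C$ is the whole space, this problem belongs to the class of Definition 1.1. Theorem 2.4 with $\beta=D$ gives the following.

**Corollary 3.1.** *Suppose that $b_i=A_ix^*$ and $\|A_i\|^2\le L$ for all $i$, that $\|x^*-x_1\|\le D$, and that $0<\varepsilon\le LD/16$. Then Algorithm 2.3 finds $w$ with*
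$$\max_i\|A_i^\top(A_iw-b_i)\|\le\varepsilon$$
*after at most $250N^2(LD/\varepsilon)\ln(LD/\varepsilon)$ calls.*

The deblurring experiments of [10] use $\alpha_k=0.2$ for finitely many iterations and enforce $\|w_k-x_k\|\le k^{-2}$ afterwards. Take $x_0=x_1$ and scale the operators so that $L\le\mu$. Since $\|x_k-x_{k-1}\|\le D$, this rule obeys a summable schedule.

More generally, for every square-summable schedule, the Cauchy–Schwarz inequality gives $S_T=O(\sqrt T)$. Theorem 2.2 then yields a lower bound of order $T^{-1/2}$ on $\mathcal P(N,L,D)$ for $N\ge2\log_2T+11$. By Proposition 2.5, algorithm (2) attains this order whenever it obeys such a schedule. On this class, therefore, no change to its projection step, its stored cuts or its output can improve the exponent while the selection rule and the schedule are retained.

The functions in Example 2.1 are not quadratic. This optimality statement concerns the whole class $\mathcal P(N,L,D)$, and we do not claim it for least squares problems alone.

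## 4. Conclusions

For unconstrained convex gradient problems in high dimension, with a shared step size and $N=\lceil2\log_2T\rceil+11$ operators, we have determined up to logarithmic factors the best residual obtainable from the selection rule of [10] under any prescribed nonincreasing bound on the inertial offsets. It is $\min\{LD/\sqrt T,LD^2/S_T\}$. A summable bound, the usual way of enforcing (3), leaves the order at $T^{-1/2}$. Improving on that order requires $S_T/\sqrt T\to\infty$.

Three limitations remain. The upper and lower bounds differ by a factor $O(N^2\log^2T)$. The lower bound covers neither a fixed number of operators as $T\to\infty$ nor an offset budget spent at freely chosen times. Finally, Algorithm 2.3, unlike (2), needs bounds for $L$ and $D$.
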